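# The Price of Linear Local Updates in Online HodgeRank

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online HodgeRank corrects only the two ratings involved in each paired comparison. We determine, up to logarithms, the worst-case loss of accuracy caused by such linear local updates. We assume the linear model with noise of constant variance, and pairs that arrive with limiting frequencies on a connected graph of $n$ items. The *inefficiency* of a rule is the sum of the asymptotic mean square errors of its current, unaveraged ratings, divided by the same sum for batch HodgeRank. When both items share a nonnegative step size, the best worst-case inefficiency is $\Theta(n)$. For every known sampling design, we construct opponent-dependent step sizes with inefficiency $O(\sqrt n\log n)$ and constant work per comparison. The exponent cannot be improved. On a chain of complete bipartite graphs, every rule in which each rating is a linear function of that item's own residuals has inefficiency $\Omega(\sqrt n/\log^2 n)$. This holds even with negative weights, unlimited memory, and advance knowledge of the pairs.

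**Index Terms**—Asymptotic efficiency, effective resistance, HodgeRank, lower bounds, online algorithms, paired comparison, stochastic approximation.

## I. INTRODUCTION

Crowdsourced assessment of multimedia quality produces a stream of paired comparisons, from which scores must be available at any moment. Batch HodgeRank [2] obtains the scores by least squares on the comparison graph. Xu, Xiong, Huang, and Yao [1] proposed a much cheaper Robbins-Monro version. It computes the residual of each new comparison and moves the two ratings concerned by equal and opposite amounts.

For independent sampling, [1] bounds the error after $t$ comparisons by $O(t^{-1/2}\log t)$, and on this basis describes the online method as asymptotically as efficient as the batch method. That comparison concerns the exponent of $t$. The number of judgments an experiment must pay for also depends on the constant in front, which varies with the graph.

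We ask how close to the batch constant an algorithm of this kind can come. There is considerable freedom, since the two items could take different steps, depending on the opponent, the time, or the whole graph. Throughout, we use the linear model and measure the current ratings by the inefficiency $\mathcal R$ defined in (3). Batch HodgeRank has $\mathcal R=1$.

This paper makes three contributions.

1. As a baseline, we show that the update of [1] has $\mathcal R=\Omega(n)$ on a path for every nonnegative step-size sequence. The step size recommended in [1] always gives $\mathcal R\le n-1$.
2. For every connected design, we give explicit nonnegative step sizes, computed from the design, with $\mathcal R=O(\sqrt n\log n)$.
3. We construct designs on which every linear local rule has $\mathcal R=\Omega(\sqrt n/\log^2n)$. Here *local* means that an item uses only the residuals of its own comparisons.

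Section II reviews earlier work. Section III defines the model and states the theorems. Section IV works out two examples, and Section V discusses limitations. The theorems are proved in the Appendix.

## II. RELATED WORK

### A. HodgeRank and Online Rating

The error of least squares on a graph is governed by effective resistances [3]. The update of [1] is a linear form of the Elo system. Olesker-Taylor and Zanetti [4] bound the error of time-averaged Elo ratings through the spectral gap, and they optimize the sampling design. Here the design is given and the update is optimized.

### B. Efficiency of Stochastic Approximation

The limiting covariance of a Robbins-Monro procedure is classical [5]. Full efficiency is attained by a gain matrix that is generally dense, or by reporting an average of the iterates [6]. The first remedy changes every rating after each comparison. The second reports scores different from those that enter the residuals.

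The closest lower bound we know is that of Ge, Kakade, Kidambi, and Netrapalli [7]. They give least squares problems with condition number $\kappa$ on which every admissible scalar step-size sequence is infinitely often a factor $\Omega(\kappa/\log\kappa)$ above the minimax excess risk. Our baseline is in the same spirit. Bounds for scalar steps do not constrain the rules studied here, as Section IV-A illustrates.

### C. Local Feedback in Networks

Bamieh et al. [8] established limits on spatially invariant local feedback on lattices. Lin, Fardad, and Jovanović [9] showed that asymmetric gains improve the coherence of a line of vehicles. The idea of breaking symmetry comes from this literature. Our construction applies to arbitrary weighted graphs, with measurement noise that is amplified by the gains.

Its analysis adapts Nash's entropy method [10]. Our lower bound borrows the idea of a finite propagation speed from Lieb and Robinson [11]. We assume no bound on the gains, and derive the speed limit from the accuracy of the ratings.

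## III. LIMITS OF ONLINE HODGERANK

### A. Batch HodgeRank as a Benchmark

Let $V$ be a set of $n\ge2$ items. A *design* is a probability distribution $(p_{ij})$ on unordered pairs whose support is a connected graph on $V$. Write $\delta_i$ for the coordinate vectors, $b_{ij}=\delta_i-\delta_j$, and
$$L=\sum_{\{i,j\}}p_{ij}b_{ij}b_{ij}^T .$$
The nonzero eigenvalues of $L$ are $\lambda_1\le\dots\le\lambda_{n-1}$.

A *schedule* is a sequence of edges $(i_t,j_t)$ of this graph in which each edge has limiting frequency $p_{ij}$. Independent sampling as in [1] almost surely produces a schedule. We fix an arbitrary schedule and take expectations over the noise only. The observations are
$$Y_t=s^*(i_t)-s^*(j_t)+\varepsilon_t, \tag{1}$$
where the $\varepsilon_t$ are independent with mean zero and variance one.

Let $J=I-\mathbf 1\mathbf 1^T/n$. For ratings $s_t$, put $e_t=J(s_t-s^*)$ and
$$\sigma_i^2=\limsup_{t\to\infty}\ t\sup_{\|s^*\|_2\le1}\mathbb E\,e_t(i)^2 . \tag{2}$$
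Batch HodgeRank has $\sigma_i^2=(L^\dagger)_{ii}$. We therefore define the *inefficiency* as
$$\mathcal R=\frac{\sum_i\sigma_i^2}{\operatorname{tr}L^\dagger}. \tag{3}$$

### B. Linear Local Rules

Start from $s_0=0$, and let $r_t=Y_t-s_{t-1}(i_t)+s_{t-1}(j_t)$ be the residual. Consider a linear update of the two compared ratings, based on those ratings and $Y_t$. If it leaves them unchanged when they predict $Y_t$ exactly, it has the form
$$s_t(i_t)=s_{t-1}(i_t)+\gamma_tr_t,\qquad s_t(j_t)=s_{t-1}(j_t)-\gamma'_tr_t . \tag{4}$$
The algorithm of [1] takes $\gamma_t=\gamma'_t\ge0$. Our lower bound covers a larger class than (4).

*Definition:* A *linear local rule* is one in which each $s_t(i)$ is a linear combination of the residuals $r_k$, $k\le t$, of comparisons involving $i$. The coefficients are arbitrary real numbers. They may depend on $i$, $k$, $t$, the design, and the entire schedule, but not on the observations.

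Our construction uses only *Robbins-Monro rules*. These are the rules (4) with
$$\gamma_t=\frac{a_{i_tj_t}}{t+t_0},\qquad\gamma'_t=\frac{a_{j_ti_t}}{t+t_0}$$
for fixed gains $a_{ij}$ and $t_0\ge0$. For such a rule, set
$$k_{ij}=a_{ij}\delta_i-a_{ji}\delta_j,\qquad Q=\sum_{\{i,j\}}p_{ij}k_{ij}b_{ij}^T,\qquad N=\sum_{\{i,j\}}p_{ij}k_{ij}k_{ij}^T .$$
The following is a version of the classical covariance formula for deterministic schedules.

*Lemma 1:* Suppose that every eigenvalue of $Q$ on $\mathbb R^V/\mathbb R\mathbf 1$ has real part greater than $1/2$. Then the upper limits in (2) are limits, and for every $s^*$,
$$\sum_i\sigma_i^2=\lim_{t\to\infty}t\,\mathbb E\|e_t\|_2^2=\operatorname{tr}\Sigma,\qquad \Sigma=\int_0^\infty e^{u}Je^{-uQ}Ne^{-uQ^T}J\,du. \tag{5}$$

For these rules, $\mathcal R$ is thus the asymptotic factor by which the sample must be enlarged to match the batch $l_2$ error.

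### C. A Common Step Size

*Theorem III-C:* Consider (4) with $\gamma_t=\gamma'_t\ge0$.

1. For every design and schedule, the choice $\gamma_t=1/(\lambda_1(t+t_0))$ gives $\mathcal R\le n-1$.
2. For the uniform design on a path, with $n$ even and sufficiently large, every schedule and every sequence $(\gamma_t)$ not depending on the observations give $\mathcal R\ge n/1100$.

The step size of [1] is therefore worst-case optimal up to a constant, as long as the two items must share it.

### D. Opponent-Dependent Step Sizes

Algorithm 1 fixes an anchor item and computes an electrical potential $\phi$ that is smallest at the anchor. An item takes an additional step when its opponent has lower potential.

---

**Algorithm 1:** Online HodgeRank with Opponent-Dependent Steps.

---

1. Choose $o\in V$ minimizing $(L^\dagger)_{oo}$. Delete row and column $o$ from $L$ to obtain $L'$.
2. Put $G=(L')^{-1}$, $\tau=\operatorname{tr}G$, $\ell=\log(2n+1)$, and $\alpha=2\tau\ell/\sqrt n$.
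3. For $i\ne o$, put $w_i=1+nG_{ii}/\tau$ and $\phi_i=1+(Gw)_i/\tau$. Put $\phi_o=1$.
4. Run the Robbins-Monro rule with $a_{oj}=0$ and
$$a_{ij}=\frac{\alpha\phi_i+2\tau(\phi_i-\phi_j)_+}{w_i}\qquad(i\ne o).$$

---

After preprocessing, each item carries its rating and two constants, and a comparison costs $O(1)$ operations.

*Theorem III-D:* For every design and schedule, Algorithm 1 satisfies the hypothesis of Lemma 1 and has
$$\mathcal R\le16(\sqrt n+2)\log(2n+1).$$

The directed part of the gains removes errors that vary slowly over the graph. The part proportional to $\alpha$ dissipates the noise injected by the directed part. Balancing their costs produces the square root.

### E. A Lower Bound for All Linear Local Rules

For even $h$, the *layered design* has $n=h^2$ items in $h$ layers of size $h$. It is uniform on all pairs of items from consecutive layers.

*Theorem III-E:* There is an absolute constant $c>0$ such that, for all sufficiently large even $h$ and every schedule of the layered design, every linear local rule has
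$$\mathcal R\ge \frac{c\sqrt n}{\log^2n}.$$

The reason is that a residual consists of unit noise plus the difference of two rating errors. Accurate ratings make this a weak channel. Yet information about the middle of the chain must keep reaching both ends.

Together, Theorems III-D and III-E show that the best inefficiency of linear local rules, in the worst case over designs on at most $n$ items, is $n^{1/2+o(1)}$.

## IV. EXAMPLES

### A. The Path

On the design where a common step loses a factor $\Omega(n)$, one-sided steps lose only $O(\log^2n)$.

Number the items $0,\dots,n-1$ and let $p=1/(n-1)$. Let $2^{\nu(i)}$ be the largest power of two dividing $i$, and let $\bar\nu=\lceil\log_2n\rceil$. For $i\ge1$, take
$$q_i=2n\bar\nu\,2^{-\nu(i)},\qquad a_{i,i-1}=q_i/p,\qquad a_{i-1,i}=0 .$$
A similar dyadic pattern, indexed by time, appears in [12]. We have $\sum_i1/q_i\le1/2$, and Lemma 1 applies because the relevant eigenvalues are the $q_i$.

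For $1\le j\le v$, the function $f_{jv}(u)=q_j(e^{-uQ})_{vj}$ is the density of a sum of independent exponential variables with rates $q_j,\dots,q_v$. Any $d$ consecutive integers include a multiple of a power of two exceeding $d/2$. Hence
$$\sup f_{jv}\le\min_{j\le i\le v}q_i\le\frac{4n\bar\nu}{v-j+1},\qquad \int_0^\infty e^uf_{jv}\,du=\prod_{i=j}^v\Big(1-\frac1{q_i}\Big)^{-1}\le2 .$$
By (5),
$$\operatorname{tr}\Sigma\le p^{-1}\sum_{j\le v}\int_0^\infty e^uf_{jv}^2\,du\le 8n(n-1)\bar\nu(1+\log n)/p .$$
Since $\operatorname{tr}L^\dagger=(n^2-1)/(6p)$, we obtain $\mathcal R\le48\bar\nu(1+\log n)$.

### B. Preferential Attachment Sampling

With fixed positive weights, the preferential attachment design of [1] is $p_{ij}=\pi_i\pi_j/\zeta$, where $\pi$ is a probability vector and $\zeta$ normalizes. Uniform $\pi$ gives Erdős-Rényi sampling.

Here $L=(\operatorname{diag}\pi-\pi\pi^T)/\zeta$. The gains $a_{ij}=\zeta/\pi_i$ give $Q=I-\mathbf 1\pi^T$, which is the identity modulo constants. They realize the classical optimal gain matrix, so $\Sigma=L^\dagger$ and $\mathcal R=1$. The two families emphasized in [1] are thus cases in which locality need cost nothing.

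## V. CONCLUSIONS

In the linear model, opponent-dependent step sizes reduce the worst-case inefficiency of online HodgeRank from order $n$ to $n^{1/2+o(1)}$. No linear local rule achieves a smaller exponent.

The results are asymptotic in $t$, their constants are not optimized, and a factor $\log^3n$ separates the two main bounds. The lower bound does not cover nonlinear updates, or methods such as averaging whose reported scores differ from those in the residual.

Also, (2) takes the upper limit separately for each item. This makes no difference for the rules of Lemma 1. We leave open whether rules that let different items be inaccurate at different times can achieve a smaller exponent for $\limsup t\,\mathbb E\|e_t\|_2^2$.

## APPENDIX

Every rating, residual, and error is a linear form $X$ in the coordinates of $s^*$ and in $\varepsilon_1,\varepsilon_2,\dots$. We identify $X$ with its coefficient vector. Its Euclidean norm satisfies
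$$\|X\|^2=\sup_{\|s^*\|_2\le1}\mathbb EX^2.$$
Let $\Sigma_t$ be the Gram matrix of the forms $e_t(i)$. Then $\Sigma_0=J$ and $\sigma_i^2=\limsup t(\Sigma_t)_{ii}$. Write $b_t=b_{i_tj_t}$.

### A. Proof of Lemma 1

Work on $\mathbf 1^\perp$ and put $k_t=Jk_{i_tj_t}$. Then
$$e_t=\Big(I-\frac{k_tb_t^T}{t+t_0}\Big)e_{t-1}+\frac{k_t\varepsilon_t}{t+t_0}.$$
Define $\mathcal A_tX=X-k_tb_t^TX-Xb_tk_t^T$. The Cesàro limit $\mathcal A$ of these operators has eigenvalues with negative real parts, and $\mathcal A\Sigma+JNJ=0$. Therefore $E_t=t\Sigma_t-\Sigma$ satisfies
$$E_t=E_{t-1}+t^{-1}(\mathcal A_tE_{t-1}+\xi_t)+O(t^{-2})(1+\|E_{t-1}\|),$$
where $\xi_t=\mathcal A_t\Sigma+k_tk_t^T$ is bounded with Cesàro limit zero.

Choose a norm and $c_1>0$ such that $\|I+\eta\mathcal A\|\le1-c_1\eta$ for small $\eta>0$. Consider the block $t<k\le t'=\lfloor e^\eta t\rfloor$. On it, $\|E_k-E_t\|=O(\eta)(1+\|E_t\|)$. As $t\to\infty$, the block sums of $\mathcal A_k/k$ and $\xi_k/k$ tend to $\eta\mathcal A$ and $0$. Thus, for large $t$,
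$$\|E_{t'}\|\le(1-c_1\eta)\|E_t\|+O(\eta^2)(1+\|E_t\|).$$
Iterating gives $\limsup\|E_t\|=O(\eta)$, and so $t\Sigma_t\to\Sigma$. For fixed $s^*$, the matrix $\mathbb E\,e_te_t^T$ obeys the same recursion as $\Sigma_t$, so it has the same normalized limit. ∎

### B. Proof of Theorem III-C

For part 1, $Q=L/\lambda_1$ and $N=L/\lambda_1^2$. Hence
$$\operatorname{tr}\Sigma=\frac1{\lambda_1}\sum_k\frac{\lambda_k}{2\lambda_k-\lambda_1}\le\frac{n-1}{\lambda_1}\le(n-1)\operatorname{tr}L^\dagger .$$

For part 2, we may assume $S=\sum_i\sigma_i^2<\infty$. We bound $\Gamma_T=\sum_{t\le T}\gamma_t$ from both sides.

*1) Noise bounds the total step from above.* On $\mathbf 1^\perp$,
$$\Sigma_t=(I-\gamma_tb_tb_t^T)\Sigma_{t-1}(I-\gamma_tb_tb_t^T)+\gamma_t^2b_tb_t^T . \tag{6}$$
The matrix determinant lemma gives
$$\det\Sigma_t=\big[(1-2\gamma_t)^2+\gamma_t^2\,b_t^T\Sigma_{t-1}^{-1}b_t\big]\det\Sigma_{t-1}.$$
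By induction, every $\Sigma_t$ is positive definite on $\mathbf 1^\perp$.

Put $u_t=(2\sigma_{i_t}^2+2\sigma_{j_t}^2+1)/t$. For large $t$, both $b_t^T\Sigma_{t-1}b_t$ and $b_t^T\Sigma_tb_t$ are at most $u_t$. The first bound and Cauchy-Schwarz give $b_t^T\Sigma_{t-1}^{-1}b_t\ge4/u_t$. The second gives $4\gamma_t^2\le u_t$, so $\gamma_t\to0$. Consequently, for large $t$,
$$\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}\ge2\log(1-2\gamma_t)+\log\Big(1+\frac{4\gamma_t^2}{u_t}\Big)\ge-5\gamma_t+\frac{2\gamma_t^2}{u_t}\ge\gamma_t-\frac92u_t .$$
The determinants are bounded above. Summing and using the edge frequencies, we get
$$\Gamma_T\le\frac92\Big(\frac{4S}{n-1}+1+o(1)\Big)\log T. \tag{7}$$

*2) Forgetting old errors bounds it from below.* Number the items $1,\dots,n$. For $y\in\mathbf 1^\perp$, let $F(i)=\sum_{j\le i}y(j)$, so that $F(0)=F(n)=0$. A step $y\mapsto(I-\gamma bb^T)y$ on the edge $\{i,i+1\}$ changes only $F(i)$, to
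$$(1-2\gamma)F(i)+\gamma F(i-1)+\gamma F(i+1).$$
For $0\le\gamma\le1/2$, this preserves concavity and the pointwise order of functions $F$. It decreases $\|y\|^2$ by at least $\gamma(b^Ty)^2$, and changes $\sum_iF(i)$ by at most $\gamma|b^Ty|$.

Let $y^0$ equal $1$ on the first half of the path and $-1$ on the second. Its partial sums form a tent $F^0$ with $\sum_iF^0(i)=n^2/4$. Apply to $y^0$ any run of such steps with total size at most $n^3/64$. By Cauchy-Schwarz, $\sum_iF(i)$ falls by at most $(n\cdot n^3/64)^{1/2}=n^2/8$. Concavity gives $F(n/2)\ge n/8$, and then $F\ge F^0/4$. By linearity and order preservation, $k$ runs leave $F\ge4^{-k}F^0$.

Fix $t_1$ after which $\gamma_t\le1/2$, and let $y_T$ be the image of $y^0$ under the steps in $(t_1,T]$. These steps split into $k\le1+128\Gamma_T/n^3$ runs. By (6) and positive definiteness, $\Sigma_T\succeq c_2\,y_Ty_T^T$ for some $c_2>0$ independent of $T$. Thus $16^{-k}=O(1/T)$, and
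$$\Gamma_T\ge\frac{n^3}{355}\log T-O(1).$$

With (7), this gives $S\ge(n-1)(n^3/6390-1/4)$. Dividing by $\operatorname{tr}L^\dagger=(n-1)(n^2-1)/6$ proves the claim. ∎

### C. Proof of Theorem III-D

The subspace $\{g:g_o=0\}$ contains every $k_{ij}$, is invariant under $Q$, and is a complement of the constants. We delete coordinate $o$ throughout, with the convention $g_o=0$. Centering does not increase norms. It therefore suffices to verify stability and bound
$$\mathcal T(N)=\int_0^\infty e^u\operatorname{tr}\big(e^{-uQ}Ne^{-uQ^T}\big)\,du .$$

Write $\mathcal E(g)=g^TL'g$. We use three standard facts about the grounded Green function:
$$G_{ii}=b_{io}^TL^\dagger b_{io},\qquad 0\le G_{ij}\le G_{ii},\qquad g_i^2\le G_{ii}\,\mathcal E(g).$$
The first gives $\tau=\operatorname{tr}L^\dagger+n(L^\dagger)_{oo}\le2\operatorname{tr}L^\dagger$. Since $\sum_iw_i\le2n$, we have, for $i\ne o$,
$$1\le\phi_i\le\min(2w_i,\,2n+1),\qquad\sum_{j\in V}p_{ij}(\phi_i-\phi_j)=w_i/\tau . \tag{8}$$

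*1) Stability.* Put $m_i=w_i/\phi_i\ge1/2$ and $M=\operatorname{diag}(m_i)$. Define
$$d_{ij}=\frac{2\tau(\phi_i-\phi_j)_+}{\phi_i},\qquad (Bg)_i=\sum_{j\in V}p_{ij}d_{ij}(g_i-g_j).$$
Then $Q=M^{-1}(\alpha L'+B)$. For any vector $\psi$,
$$(B^T\psi)_i=\psi_i\sum_{j\in V}p_{ij}d_{ij}-\sum_{j\ne o}\psi_jp_{ij}d_{ji}.$$
Note that $d_{ji}>0$ only if $\phi_j>\phi_i$. With (8), this gives, entrywise,
$$B^T\phi=2w,\qquad B^T\mathbf 1\ge2m . \tag{9}$$
Also $L'\phi=w/\tau+L'\mathbf 1\ge0$. Hence $w^TQ=\phi^T(\alpha L'+B)\ge2w^T$.

The off-diagonal entries of $Q$ are nonpositive, so $e^{-uQ}$ is entrywise nonnegative. It follows that
$$w^Te^{-uQ}g\le e^{-2u}w^Tg\qquad(g\ge0). \tag{10}$$
Every eigenvalue of $Q$ therefore has real part at least $2$, and Lemma 1 applies.

*2) Noise from the undirected part.* Orient each edge so that $\phi_i\ge\phi_j$. Then $k_{ij}=M^{-1}(\alpha b_{ij}+d_{ij}\delta_i)$, so $N\preceq N_1+N_2$, where
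$$N_1=2\alpha^2M^{-1}L'M^{-1},\qquad N_2=2\sum_v\frac{C_v}{m_v^2}\delta_v\delta_v^T,\qquad C_v=\sum_jp_{vj}d_{vj}^2 .$$

The inequality $2g_i(g_i-g_j)\ge g_i^2-g_j^2$ and (9) give $B+B^T\succeq2M$. For $X=\alpha M^{-1}$, it follows that
$$QX+XQ^T-X=\alpha M^{-1}(2\alpha L'+B+B^T-M)M^{-1}\succeq N_1 .$$
Applying $\mathcal T$ to the left side yields $\operatorname{tr}X$. Hence
$$\mathcal T(N_1)\le2\alpha n. \tag{11}$$

*3) Dissipation of one impulse.* Fix $v$ and let $g=g(u)=e^{-uQ}\delta_v/m_v\ge0$. Define
$$\Psi(x)=\int_0^x\log(1+ny)\,dy,\qquad H(u)=\sum_im_i\Psi(g_i),\qquad f_i=\sqrt{g_i+1/n}-\sqrt{1/n}.$$
Then $H\ge0$ and $H(0)\le\log(1+n/m_v)\le\ell$. Applying functions coordinatewise,
$$-H'(u)=\alpha\,\Psi'(g)^TL'g+\Psi'(g)^TBg .$$
By convexity and (9), the last term is at least $\mathbf 1^TB\Psi(g)\ge0$. The inequality $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$, applied on every edge, bounds the first term below by $4\alpha\mathcal E(f)$. Therefore
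$$\int_0^\infty\mathcal E(f)\,du\le\frac{\ell}{4\alpha}.$$

Next, $g_i\le2f_i^2+1/n$, so $g_i/w_i\le(2\tau\mathcal E(f)+1)/n$. By (10), $w^Tg\le\phi_ve^{-2u}$. Since $\|g\|^2\le(w^Tg)\max_i(g_i/w_i)$, we conclude that
$$\int_0^\infty e^u\|g\|^2du\le\frac{\phi_v}{n}\Big(\frac{\tau\ell}{2\alpha}+1\Big). \tag{12}$$

*4) Summing the impulses.* By (8) and $\log\phi_o=0$,
$$\begin{aligned}\sum_vC_v\phi_v&=4\tau^2\sum_{\{i,j\}}p_{ij}\frac{(\phi_i-\phi_j)^2}{\max(\phi_i,\phi_j)}\\&\le4\tau^2\sum_{\{i,j\}}p_{ij}(\phi_i-\phi_j)(\log\phi_i-\log\phi_j)\\&=4\tau\sum_{v\ne o}w_v\log\phi_v\le8n\tau\ell .\end{aligned}$$
Together with (11) and (12), this gives
$$\sum_i\sigma_i^2\le2\alpha n+\frac{8\tau^2\ell^2}{\alpha}+16\tau\ell=8\tau\ell(\sqrt n+2).$$
The theorem follows from $\tau\le2\operatorname{tr}L^\dagger$. ∎

### D. Proof of Theorem III-E

We construct a score vector, together with a noise sequence of small norm, that hides a unit score gap from two distant items. Throughout, $h$ is sufficiently large.

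*1) Preparations.* Every edge has probability $p=1/((h-1)h^2)$. On vectors constant on layers, $L$ acts as $ph$ times the Laplacian of a path with $h$ vertices. On vectors summing to zero in each layer, its eigenvalues are at least $ph$. Hence
$$\operatorname{tr}L^\dagger\le\frac{h^2-1}{6ph}+\frac n{ph}\le\frac{2h}p .$$
Set
$$K=\lceil7\log_2h\rceil,\qquad\Lambda=40K,\qquad\theta=h/\Lambda,\qquad P=\frac h{3264\,\Lambda^2}.$$
Then $1\le\theta\le h$ and $h\Lambda\le2^K$. Since $P$ has order $\sqrt n/\log^2n$, it suffices to derive a contradiction from $\mathcal R\le P$.

Put $\beta=2P/(ph)$ and $x_v=1+\sigma_v^2/\beta$. Then $\sum_v\sigma_v^2\le n\beta$ and $\sum_vx_v\le2n$.

On each side of the middle, number the layers outward by $1,\dots,h/2$. Call this number the *depth* $d(v)$ of an item. A depth is *good* if the sum of $x_v$ over its items is at most $h\Lambda$. At most $2h/\Lambda=2\theta$ depths are bad.

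The depths not exceeding $h/4$ contain at least $h/(10K)=4\theta$ disjoint blocks of $2K+2$ consecutive depths. At least $2\theta$ of these blocks contain only good depths. Call them *good blocks*.

Each side has at least $n/4$ items of depth greater than $h/4$. Fewer than $n/8$ of them have $\sigma_v^2>8\beta$, and at most $4\theta h<n/8$ have a neighbor at a bad depth. Among these items, choose $o$ on the right and $o'$ on the left with neither defect.

Define
$$D_t(v)=e_t(v)-e_t(o),\qquad\kappa=17\beta .$$
Our constants satisfy $96\kappa ph\Lambda=\theta$. Moreover,
$$\limsup_t\ t\|D_t(v)\|^2\le2\sigma_v^2+16\beta\le16\beta x_v.$$
We can therefore fix $t_1\ge n$ such that, for all $t>t_1$, all items $v$, and all edges $\{i,j\}$,
$$\|D_{t-1}(v)\|^2\le\frac{\kappa x_v}t,\qquad\sum_{\substack{k\le t\\ \{i_k,j_k\}=\{i,j\}}}k^{\theta-1}\le\frac{2pt^\theta}\theta . \tag{13}$$
The second inequality follows from the limiting frequencies by summation by parts.

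Let $T=n^2t_1$. An *input* $z$ assigns real values to $s^*$ and to $\varepsilon_1,\dots,\varepsilon_T$. We write $z_t$ for its noise coordinates. A linear form $X$ takes the value $\langle z,X\rangle$ on this input. A *signal* is an input whose score part and first $t_1$ noise coordinates vanish. Its *size* is
$$[z]=\max_{t_1<t\le T}\ t^{-\theta}\sum_{k\le t}z_k^2 .$$

*2) Moving a signal across a good block.*

*Lemma 2:* Let $\{d_0+1,\dots,d_0+2K+2\}$ be a good block. Let $Z$ be a signal supported on comparisons between items of depth at most $d_0+1$. Then there is a signal $Z'$, supported on comparisons between items of depth at most $d_0+2K+2$, such that $[Z']\le[Z]/n$ and $Z'$ gives $s_T(o)$ and $s_T(o')$ the same values as $Z$.

*Proof:* Put $d_1=d_0+2K+1$ and
$$A=\{v:\ d(v)\le d_0\ \text{ or }\ x_v\le2^{\,d_1-d(v)}\}.$$
This set contains every item of depth at most $d_1-K$, because $x_v\le h\Lambda\le2^K$ within the block. It contains no item of depth greater than $d_1$. In particular, $o,o'\notin A$.

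If $u\in A$ has depth greater than $d_0$ and has a neighbor $v\notin A$, then
$$x_u\le2^{\,d_1-d(u)}\le2^{\,d_1-d(v)+1}<2x_v . \tag{14}$$

Call a comparison *crossing* if exactly one of its items lies in $A$. Let $Z'$ be supported on crossing comparisons. Choose its entries in time order so that every crossing residual vanishes under the input $z=Z-Z'$. This is possible because $\varepsilon_t$ has coefficient one in $r_t$, and it gives $Z'_t=0$ for $t\le t_1$.

By locality and induction on $t$, all ratings outside $A$ vanish under $z$. So do all residuals of comparisons involving an item outside $A$. Only the size bound remains to be proved. The signals $Z$ and $Z'$ have disjoint supports, so $[z]\le[Z]+[Z']$.

Let $\mathcal H_t(u)$ be the span of the score coordinates and of the residuals, up to time $t$, of comparisons involving $u$ or $o$. By locality, $D_t(u)\in\mathcal H_t(u)$. Let $\rho_t(u)$ be the squared norm of the orthogonal projection of $z$ onto $\mathcal H_t(u)$. Then
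$$\rho_t(u)\le\sum_{k\le t}z_k^2,\qquad\langle z,D_t(u)\rangle^2\le\rho_t(u)\|D_t(u)\|^2 . \tag{15}$$

Fix $u\in A$ with $d(u)\ge d_0+2$. The value $\rho_t(u)$ changes only when $t>t_1$ and comparison $t$ involves $u$ or $o$. At such a time, let $\Pi$ be the projection onto $\mathcal H_{t-1}(u)$. The vector $(I-\Pi)r_t$ has $\varepsilon_t$-coordinate one, so its norm is at least one. Hence
$$\rho_t(u)-\rho_{t-1}(u)\le\langle z,(I-\Pi)r_t\rangle^2 .$$
Also $r_t=\varepsilon_t-D_{t-1}(i_t)+D_{t-1}(j_t)$. We bound the increment in three cases, omitting the subscript $t-1$.

- *The pair is $\{u,v\}$ with $v\in A$.* Here $z_t=0$ and $(I-\Pi)D(u)=0$. The inner product is $\pm\langle z-\Pi z,D(v)\rangle$. By (15), the increment is at most $\big(\sqrt{\rho(u)}+\sqrt{\rho(v)}\big)^2\|D(v)\|^2$.
- *The pair is $\{u,v\}$ with $v\notin A$.* Here $\langle z,r_t\rangle=0$, so the inner product is $\pm\langle\Pi z,D(u)-D(v)\rangle$. By (13) and (14), the increment is at most $(1+\sqrt2)^2\rho(u)\kappa x_v/t$.
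- *The pair is $\{o,v\}$ with $v\ne u$.* Again $\langle z,r_t\rangle=0$, and $D(o)=0$. The increment is at most $\rho(u)\|D(v)\|^2$.

Define
$$M_d=\max\{t^{-\theta}\rho_t(u):\ t_1<t\le T,\ u\in A,\ d(u)\ge d\}.$$
Let $d_0+2\le d\le d_0+K+1$, and let $u\in A$ have depth at least $d$. In all three cases, the increment at time $t$ is at most $6M_{d-1}\kappa x_vt^{\theta-1}$.

All neighbors of $u$ and of $o$ have good depths. The sum of $x_v$ over each of these two neighborhoods is therefore at most $2h\Lambda$. Summing the increments with (13) gives
$$\rho_t(u)\le6M_{d-1}\kappa\cdot4h\Lambda\cdot\frac{2pt^\theta}\theta=\frac12M_{d-1}t^\theta .$$
Thus $M_d\le M_{d-1}/2$. By (15), $M_{d_0+1}\le[z]$, and so $M_{d_0+K+1}\le2^{-K}[z]$.

Now consider a crossing comparison at time $t>t_1$, with endpoint $u\in A$. Then $d(u)\ge d_1-K=d_0+K+1$ and $x_u\le h\Lambda$. Under $z$, the residual vanishes, as do the ratings of the other endpoint and of $o$. Therefore $|Z'_t|=|\langle z,D_{t-1}(u)\rangle|$, and (13) and (15) give
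$$(Z'_t)^2\le\kappa h\Lambda\,2^{-K}[z]\,t^{\theta-1}.$$
We have $\sum_{k\le t}k^{\theta-1}\le t^\theta$ and $\kappa h\Lambda=\theta/(96p)\le h^4$. It follows that $[Z']\le h^{-3}([Z]+[Z'])$, which implies $[Z']\le[Z]/h^2$. ∎

*3) Hiding a score gap.* Let $y^0$ be the input whose scores are $1$ on the right side and $0$ on the left, and whose noise makes every $Y_t$ zero. All ratings vanish under $y^0$. Its noise is $\pm1$ on comparisons between the two middle layers and zero elsewhere.

Let $Z$ be the part of this noise after time $t_1$. It is a signal with $[Z]\le t_1^{1-\theta}$. Apply Lemma 2 to the good blocks in order of increasing depth. There are at least $2\theta$ of them, so the final signal $Z^*$ satisfies
$$\|Z^*\|^2\le T^\theta[Z^*]\le T^\theta n^{-2\theta}t_1^{1-\theta}=t_1 .$$

Put $y=y^0-Z+Z^*$. The inputs $y^0-Z$ and $Z^*$ have disjoint supports, so $\|y\|^2\le n+2t_1\le3t_1$. Under $y$, both $s_T(o)$ and $s_T(o')$ are zero, whereas $s^*(o)-s^*(o')=1$. Thus $\langle y,D_T(o')\rangle=1$.

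Finally, $x_{o'}\le9$ and $\kappa\le34Pn$. By Cauchy-Schwarz and (13),
$$1\le\|y\|^2\|D_T(o')\|^2\le3t_1\cdot\frac{9\kappa}T=\frac{27\kappa}{n^2}\le\frac{918P}n<1 .$$
This contradiction proves $\mathcal R>P$. ∎

## REFERENCES

[1] Q. Xu, J. Xiong, Q. Huang, and Y. Yao, "Online HodgeRank on random graphs for crowdsourceable QoE evaluation," *IEEE Trans. Multimedia*, vol. 16, no. 2, 2014.

[2] X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye, "Statistical ranking and combinatorial Hodge theory," *Math. Program.*, vol. 127, no. 1, pp. 203–244, 2011.

[3] P. Barooah and J. P. Hespanha, "Error scaling laws for linear optimal estimation from relative measurements," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] S. Olesker-Taylor and L. Zanetti, "An analysis of Elo rating systems via Markov chains," arXiv:2406.05869, 2024.

[5] V. Fabian, "On asymptotic normality in stochastic approximation," *Ann. Math. Statist.*, vol. 39, 1968.

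[6] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[7] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli, "The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares," in *Proc. NeurIPS*, 2019.

[8] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[9] F. Lin, M. Fardad, and M. R. Jovanović, "Optimal control of vehicular formations with nearest neighbor interactions," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[11] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Commun. Math. Phys.*, vol. 28, 1972.

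[12] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization," arXiv preprint, 2023.
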